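# Tracy–Widom and Gaussian limits for rank-based canonical correlations in high-dimensional scale mixture copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) can be based on ranks when the data have an elliptical copula. Testing for zero canonical correlations is then difficult, because uncorrelated sets of variables remain dependent through a shared random scale. We study this problem when both dimensions are proportional to the sample size $n$ and their sum is at most a fixed fraction, below one, of $n$. The copula is that of a normal scale mixture. The margins and the generator are unknown, no moments are assumed, and every fixed generator that is valid in all dimensions and gives continuous margins is allowed. The cross block of the latent scatter matrix has bounded rank, and the diagonal blocks have eigenvalues between $n^{-o(1)}$ and $n^{o(1)}$. We construct a randomized rank procedure whose leading squared canonical correlations can be coupled, to within $n^{-3/4+\varepsilon}$, with those of a Gaussian sample of known size $N=(1-o_p(1))n$. This error is below the Tracy–Widom scale. It yields a Tracy–Widom test for the number of non-zero canonical correlations with the detection threshold of Gaussian CCA. It also yields confidence intervals, with the Gaussian asymptotic length, for simple canonical correlations above that threshold.

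**Keywords:** Canonical correlation analysis; normal scores; random matrices; Tracy–Widom law; transelliptical distributions

**MSC:** Primary 62H20, Secondary 60B20, 62G10

## 1. Introduction

Canonical correlation analysis, due to Hotelling [11], summarizes the association between a $p$-vector $X$ and a $q$-vector $Y$ by a few pairs of linear combinations. Langworthy et al. [17] extended it to transelliptical distributions, which become elliptical after unknown increasing transformations of the coordinates. They estimated the latent scatter matrix from Kendall's tau and proved asymptotic normality for the non-zero canonical correlations in fixed dimension.

Deciding how many canonical correlations are non-zero is harder. Unless the copula is Gaussian, $X$ and $Y$ are dependent even when every canonical correlation is zero, so permutation tests are not valid. In the Cauchy simulations of [17], the Kendall permutation test of nominal level 0.05 rejected a true null hypothesis at least 77% of the time. That paper used a bootstrap test instead. It named the null distribution of zero canonical correlations, and the high-dimensional case, as directions for further work.

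For Gaussian data with $p,q$ proportional to $n$ these questions have precise answers. The largest null correlation follows the Tracy–Widom law [12]. A non-zero correlation separates from the noise above an explicit threshold, and then has normal fluctuations [3]. The directions and the behavior near the threshold are treated in [5, 6], and linear models with independent non-Gaussian entries in [27, 28].

Much less is available for ranks. The spectral error bounds for the transformed Kendall matrix [10] do not tend to zero in this regime. The limiting spectrum of Kendall's matrix differs from that of Pearson's even for Gaussian data [1, 18], and the limiting spectrum of Spearman's matrix depends on the law of the shared scale [4]. The Tracy–Widom law for Kendall's matrix [2] assumes independent coordinates. Normal scores are efficient for the bivariate Gaussian copula [16], and have recently been studied for high-dimensional Gaussian copulas [14, 20], where there is no shared scale.

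We show that ranks can reproduce the Gaussian theory, including its fluctuations. The setting is a normal scale mixture copula with $(p+q)/n$ tending to a limit below one, a cross block of bounded rank, and subpolynomial bounds on the within-block eigenvalues and on the spread of the log scales. In this setting we construct rank-based squared canonical correlations whose leading values lie within $n^{-3/4+\varepsilon}$ of those of a Gaussian sample of asymptotically the same size. The generator is never estimated. To our knowledge, no limit law for a largest rank-based canonical correlation was previously available in this regime under a non-Gaussian elliptical copula.

The procedure groups subjects of nearly equal scale and computes normal scores within groups. It draws on three existing ideas:

- The scale of an elliptical observation can be estimated in high dimensions [8].
- Grouping on a nuisance variable underlies local permutation tests [15].
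- Added noise limits the effect of a data-dependent selection [21, 24].

Our bound on the relative spectral error of the scores is only about $n^{-1/8}$. The main step is to show that an error of this kind moves the canonical correlations by much less than $n^{-2/3}$. The reason is that the error in each block is essentially determined by that block, and the other block is randomly rotated relative to it.

Section 2 defines the procedure and states the main theorem. Section 3 derives confidence intervals and tests. Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Rank score methodology

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The standard normal distribution function and density are $\Phi$ and $\phi$. The notation $Z\lesssim z_n$ means $Z=O_p(n^\varepsilon z_n)$ for every $\varepsilon>0$.

**Definition 2.1 (Scale mixture copula model)** The observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, satisfy
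$$
\{h_X(X_i),h_Y(Y_i)\}=s_i\,(G_i,H_i),\qquad (G_i,H_i)\overset{\rm iid}{\sim}\mathcal N(0,P),\qquad P=\begin{pmatrix}P_{XX}&P_{XY}\\P_{YX}&P_{YY}\end{pmatrix}.
$$
Here $h_X,h_Y$ act coordinatewise and are strictly increasing, and $P$ is a positive-definite correlation matrix. The vector $s=(s_1,\dots,s_n)$ is positive and independent of the Gaussian vectors. We let $G$ and $H$ be the matrices with rows $G_i$ and $H_i$.

By Schoenberg's theorem [22], a characteristic generator is valid in every dimension exactly when it is that of a normal scale mixture. Continuous margins exclude a zero scale. Definition 2.1 therefore contains every transelliptical model with positive-definite scatter whose generator stays fixed as the dimension grows. Examples are the Gaussian, Student, Cauchy and Laplace copulas.

The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $P_{XX}^{-1/2}P_{XY}P_{YY}^{-1/2}$, as in [17]. All parts of the model may depend on $n$, subject to the following conditions.

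**Assumption 2.1**

1. $p/n\to y_1>0$ and $q/n\to y_2>0$, with $y_1+y_2<1$.
2. $\operatorname{rank}(P_{XY})\le r$ for a fixed $r$.
3. $\kappa=\max(\|P_{XX}\|,\|P_{XX}^{-1}\|,\|P_{YY}\|,\|P_{YY}^{-1}\|)$ satisfies $\kappa=n^{o(1)}$.
4. Some interval of length $n^{o(1)}$ contains all but $o_p(n)$ of the values $\log s_i$.

The last condition holds whenever the $s_i$ are iid from a fixed law on $(0,\infty)$, however heavy its tails.

**Definition 2.2 (Grouped rank CCA)** Let $m=\lfloor n^{3/4}\rfloor$.

1. *Radial scores.* Let $R_{ij}$ be the rank of $X_{ij}$ in column $j$, and put $u_{ij}=|2R_{ij}/(n+1)-1|$. For $\nu=1,2$ set
$$
T_{i\nu}=\frac1p\sum_{j=1}^p u_{ij}^\nu,\qquad L^X_{i\nu}=T_{i\nu}+n^{-0.24}\zeta_{i\nu},
$$
where the $\zeta_{i\nu}$ are independent standard normal variables. Define $L^Y$ from $Y$ in the same way, with independent noise.
2. *Groups.* Sort the subjects with $L^Y_{i2}-(L^Y_{i1})^2\ge n^{-0.03}$ by $L^Y_{i1}$, and cut the list into consecutive groups of size $m$. Discard the remainder, and discard each group over which $L^Y_{i1}$ has range above $n^{-0.23}$. The surviving groups are the $X$-groups. The $Y$-groups are formed in the same way from $L^X$.
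3. *Normal scores.* For $i$ in an $X$-group, put $S_{ij}=\Phi^{-1}\{R'_{ij}/(m+1)\}$, where $R'_{ij}$ is the rank of $X_{ij}$ in column $j$ within that group. Let $\hat G$ have row $\sqrt p\,S_i/|S_i|$ for these $i$, and zero rows otherwise. Define $\hat H$ likewise from $Y$ and the $Y$-groups.
4. *Projection.* Let $\mathcal S\subset\mathbb R^n$ consist of the vectors that sum to zero on every group and are supported on subjects lying in both an $X$-group and a $Y$-group. Let $N=\dim\mathcal S$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$.

The estimates $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are the squared sample canonical correlations of $\Pi\hat G$ and $\Pi\hat H$, with directions $\hat a_k,\hat b_k$. They are set to zero if any step is undefined.

The noise level and the two thresholds may be multiplied by any fixed positive constants. This changes only constants in the proofs.

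The first proposition shows that the groups have nearly constant scale, and that few subjects are lost.

**Proposition 2.1 (Homogeneity of the groups)** *Under Assumption 2.1, $N/n\to_p1$. With probability tending to one, $|\log s_i-\log s_l|\le9n^{-1/5}$ for all $i,l$ that share a group.*

The groups depend on the data, so we need to know how much they reveal. Choose matrices $C_X,C_Y$ that put the model in canonical coordinates:
$$
GC_X=(U,G'),\qquad HC_Y=(V,H'),\qquad V=U\Lambda+\Xi(I-\Lambda^2)^{1/2}. \tag{1}
$$
Here $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_r)$, the matrices $U,V$ have $r$ columns, and $U,\Xi,G',H'$ are independent standard Gaussian matrices. Note that $\|C_X\|,\|C_Y\|\le\kappa^{1/2}$. Let $\mathcal I$ denote mutual information.

**Proposition 2.2 (Information in the radial scores)** *Under Assumption 2.1,*
$$
\mathcal I(G;L^X\mid s)\lesssim n^{0.48},\qquad \mathcal I(U;L^X\mid s)\lesssim n^{-0.02}.
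$$
*The same bounds hold for $H,V,L^Y$.*

Given $s$, the scores $L^Y$ are related to $G$ only through $V$, so they are asymptotically independent of $G$. This is why each block is grouped using the other block.

**Proposition 2.3 (Error of the normal scores)** *Under Assumption 2.1, for any deterministic unit vectors $w=w_n\in\mathbb R^p$,*
$$
\|\Pi(\hat G-G)\|\lesssim n^{3/8},\qquad \|\Pi(\hat G-G)\|_F\lesssim n^{5/8},\qquad |\Pi(\hat G-G)w|\lesssim n^{1/8}.
$$
*The same bounds hold for $\hat H-H$.*

Weyl's inequality would turn these bounds into an error of about $n^{-1/8}$ in the canonical correlations. The main theorem gives a much smaller error.

**Theorem 2.1 (Gaussian approximation for grouped rank CCA)** *Under Assumption 2.1, the probability space can be enlarged to carry a sample that, conditionally on $N$, consists of $N$ independent $\mathcal N(0,P)$ vectors and has the following properties. Let $\lambda_k^*$ and $a_k^*,b_k^*$ be its squared sample canonical correlations and directions, computed without centering. For every fixed $k$ and $\varepsilon>0$,*
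$$
\Pr\big(|\hat\lambda_k-\lambda_k^*|\le n^{-3/4+\varepsilon}\big)\to1. \tag{2}
$$
*Suppose also that, with probability tending to one, $\lambda_k^*$ is separated from the other $\lambda_j^*$ by a fixed positive distance. Then, with the normalization $a^\top P_{XX}a=1$ and a suitable sign, $|P_{XX}^{1/2}(\hat a_k-a_k^*)|\to_p0$. The same holds for $\hat b_k$.*

The bound (2) places no condition on the sizes of $\rho_1,\dots,\rho_r$. In particular, they may lie at the detection threshold.

## 3. Inference for canonical correlations

Put $c_1=p/N$, $c_2=q/N$ and $\bar c=(1-c_1)(1-c_2)$. Define
$$
d_+=\Big\{\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}\Big\}^2,\qquad \sigma^3=\frac{d_+^2(1-d_+)^2}{\sqrt{c_1c_2\bar c}},\qquad \theta_c=\sqrt{\frac{y_1y_2}{(1-y_1)(1-y_2)}},
$$
$$
\gamma(\theta)=\theta\Big(1-c_1+\frac{c_1}\theta\Big)\Big(1-c_2+\frac{c_2}\theta\Big),\qquad
\omega^2(\theta)=\frac{2(1-\theta)^2(2\bar c\theta+c_1+c_2-2c_1c_2)(\bar c\theta^2-c_1c_2)}{\theta^2}.
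$$
None of these involves the margins, the generator, $P_{XX}$ or $P_{YY}$.

### 3.1. Limit laws and confidence intervals

**Corollary 3.1 (Limit laws)** *Suppose that Assumption 2.1 holds and that $\rho_1,\dots,\rho_r$ do not depend on $n$. Suppose exactly $k_0\ge0$ of the $\rho_k^2$ exceed $\theta_c$, and none equals $\theta_c$. Then:*

1. *$N^{2/3}(\hat\lambda_{k_0+1}-d_+)/\sigma$ converges in distribution to the Tracy–Widom law $\mathrm{TW}_1$.*
2. *For $k\le k_0$, $\hat\lambda_k-\gamma(\rho_k^2)\to_p0$. If $\rho_k$ is also simple, then*
$$
\sqrt N\{\hat\lambda_k-\gamma(\rho_k^2)\}/\omega(\rho_k^2)\to_d\mathcal N(0,1).
$$

For a simple correlation above the threshold, let $\hat\theta_k$ be the larger solution of $\gamma(\theta)=\hat\lambda_k$. By the delta method,
$$
\hat\theta_k\pm\Phi^{-1}(1-\alpha/2)\,\frac{\omega(\hat\theta_k)}{\gamma'(\hat\theta_k)\sqrt N}
$$
covers $\rho_k^2$ with probability tending to $1-\alpha$. Since $N/n\to_p1$, its length is asymptotically that of the corresponding interval computed from all $n$ unobserved Gaussian vectors.

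### 3.2. Testing for the number of non-zero canonical correlations

For fixed $k\ge0$, reject the hypothesis $\operatorname{rank}(P_{XY})\le k$ when $N^{2/3}(\hat\lambda_{k+1}-d_+)/\sigma$ exceeds the $1-\alpha$ quantile of $\mathrm{TW}_1$.

**Corollary 3.2 (Level and power)** *Under Assumption 2.1, if $\operatorname{rank}(P_{XY})\le k$, the limit superior of the rejection probability is at most $\alpha$. The non-zero correlations may vary arbitrarily with $n$. Under the conditions of Corollary 3.1, the rejection probability tends to one for $k<k_0$, and to $\alpha$ for $k=k_0$.*

In particular, the test of $P_{XY}=0$ has asymptotic size exactly $\alpha$. Under the conditions of Corollary 3.1, testing $k=0,1,\dots$ in turn and stopping at the first non-rejection selects $k_0$ with probability tending to $1-\alpha$.

## 4. Discussion

Under Assumption 2.1, unknown margins and an unknown generator change neither the detection threshold of CCA nor the limit laws of its leading correlations. The only adjustment is to replace $n$ by the observed number $N$. The scales need not be independent, so a common stochastic volatility that is independent of the Gaussian vectors is also covered.

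The results concern the statistic of Definition 2.2. They do not give the null distribution of the Kendall statistic of [17], and they do not apply in fixed dimension. The statistic is randomized, and its exponents were chosen to simplify the proof. Some error terms decay very slowly, the variance threshold would need a small constant at realistic sample sizes, and we make no claim about finite-sample accuracy.

The assumptions exclude pervasive within-block factors, cross blocks of growing rank, and dimension-dependent generators that are not scale mixtures. We also do not claim that $\theta_c$ is optimal among all tests.

## Appendix - Proof of theorems

Constants $c,C>0$ may change from line to line. Let $G_{\cdot j}$ be the $j$th column of $G$, and let $z\sim\mathcal N(0,I_n)$. We use two known inequalities for sums over dependent columns.

First, let $f$ take values in a Euclidean space, with $Ef(z)=0$ and $E|f(z)|^2<\infty$. Let $f_k$ be its Hermite component of degree $k$. Mehler's formula gives
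$$
E\Big|\sum_jw_jf(G_{\cdot j})\Big|^2=\sum_{k\ge1}E|f_k(z)|^2\,w^\top P_{XX}^{\circ k}w\le\kappa|w|^2E|f(z)|^2. \tag{3}
$$
The inequality holds because the entrywise powers satisfy $\|P_{XX}^{\circ k}\|\le\|P_{XX}\|$, by the Schur product theorem; compare [9].

Second, [7, Theorem 1(i)] and $P_{XX}\le\kappa I$ give $E\prod_jf_j(G_{\cdot j})\le\prod_j\{Ef_j(z)^\kappa\}^{1/\kappa}$ for non-negative functions $f_j$. With Hoeffding's lemma this yields, for $0\le f\le1$,
$$
\Pr\Big\{\Big|\frac1p\sum_jf(G_{\cdot j})-Ef(z)\Big|>t\Big\}\le2e^{-2pt^2/\kappa}. \tag{4}
$$

We also use the identity
$$
u_{ij}=\frac1{n+1}\Big|\sum_{l\ne i}\operatorname{sign}(s_iG_{ij}-s_lG_{lj})\Big|. \tag{5}
$$
Given $s$ and $i$, this is the same even function of $G_{\cdot j}$ for every $j$.

**Proof of Proposition 2.1** Condition on $s$ and put $x_i=\log s_i$. Let $W$ be the logarithm of the absolute value of a standard normal variable. Its density is $f_W(y)=2e^y\phi(e^y)$. Define
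$$
F(y)=\frac1n\sum_l\{2\Phi(e^{y-x_l})-1\},\qquad g_\nu(x)=E\{F(x+W)^\nu\},\qquad v(x)=g_2(x)-g_1(x)^2.
$$
Given $G_{ij}$, the signs in (5) are independent. Hence $E|u_{ij}-F(x_i+\log|G_{ij}|)|\le Cn^{-1/2}$. By (4) and a union bound, the radial scores of either block satisfy
$$
\max_{i,\nu}|L_{i\nu}-g_\nu(x_i)|=o_p(n^{-0.23}). \tag{6}
$$

Since $F$ is a distribution function, $g_1'(x)=\int f_W(y-x)\,dF(y)$. We have $\Pr(W<y)\le2f_W(y)$ for $y\le0$, and $\Pr(W>y)\le f_W(y)$ for $y>0$. Therefore
$$
v(x)\le E|F(x+W)-F(x)|=\int_{y\le x}\Pr(W<y-x)\,dF(y)+\int_{y>x}\Pr(W>y-x)\,dF(y)\le2g_1'(x).
$$
For $h\ge0$ we also have $f_W(y-h)\ge e^{-h}f_W(y)$, so $g_1'(x+h)\ge e^{-h}g_1'(x)$. Integration gives
$$
g_1(x+h)-g_1(x)\ge(1-e^{-h})\,v(x)/2. \tag{7}
$$
Let $i,l$ share a group, with $h=x_l-x_i\ge0$. By (6), with probability tending to one, all such pairs satisfy $v(x_i)\ge n^{-0.03}/2$ and $g_1(x_l)-g_1(x_i)\le2n^{-0.23}$. Then (7) gives $1-e^{-h}\le8n^{-1/5}$, which proves the second claim.

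It remains to count the discarded subjects. Comparing two independent copies of $W$ gives
$$
v(x)\ge\Pr(W>1)\Pr(W<0)\{F(x+1)-F(x)\}^2\ge c\,\big(n^{-1}\#\{l:|x_l-x|\le1\}\big)^2.
$$
Cover the interval in Assumption 2.1(4) by $n^{o(1)}$ unit intervals. Those containing fewer than $n^{0.99}$ of the $x_l$ account for $o(n)$ subjects. Subjects in the others have $v(x_i)\ge cn^{-0.02}$, so by (6) they pass the variance threshold.

With probability tending to one, all $L_{i1}$ lie in $[-1,2]$. Then at most $3n^{0.23}$ groups are too wide, and these contain $O(n^{0.98})$ subjects. The remainder contains fewer than $m$ subjects. Finally, the group sums impose at most $2n/m$ constraints. Thus $N=n-o_p(n)$. ∎

**Proof of Proposition 2.2** Condition on $s$. Fix $i,\nu$ and write $T=T_{i\nu}=p^{-1}\sum_jf(G_{\cdot j})$, where $f$ is even and $0\le f\le1$. By (3), $\operatorname{Var}T\le\kappa/p$. We claim that, uniformly in $s$ and $i$,
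$$
E\operatorname{Var}(T\mid G')\lesssim n^{-3/2}. \tag{8}
$$

Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, and put $\Psi(\rho)=\operatorname{Cov}\{f(z),f(z')\}$. Since $f$ is even, $\Psi(\rho)=\sum_{k\ge1}\pi_k\rho^{2k}$ with $\pi_k\ge0$ and $\sum\pi_k\le1$. Each sign in (5) differs between $z$ and $z'$ with probability $\arccos(\rho)/\pi$. Hence $\Psi(1)-\Psi(\rho)\le C\sqrt{1-\rho}$. As $\Psi$ is even and convex, this gives the first of the bounds
$$
|\Psi(x)-\Psi(y)|\le C|x-y|^{1/2}\quad(|x|,|y|\le1),\qquad
|\Psi(x)-\Psi(y)|\le2|x-y|(|x|+|y|)\quad(|x|,|y|\le\tfrac12). \tag{9}
$$
The second follows by differentiating the series.

Let $\Gamma=\operatorname{Cov}(G_i,U_i)$, a $p\times r$ matrix with rows $\Gamma_j$, and put $P^\circ=P_{XX}-\Gamma\Gamma^\top$. Then $0\le P^\circ\le P_{XX}$ and $\sum_j|\Gamma_j|^2\le r\kappa$. Resampling $U$ while keeping $G'$ produces a copy of $G$ whose rows have cross-covariance $P^\circ$ with those of $G$. Therefore
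$$
E\operatorname{Var}(T\mid G')=p^{-2}\sum_{j,l\le p}\{\Psi(P_{jl})-\Psi(P^\circ_{jl})\},\qquad |P_{jl}-P^\circ_{jl}|\le|\Gamma_j||\Gamma_l|.
$$
By (9) and Cauchy–Schwarz, the pairs with $|P_{jl}|,|P^\circ_{jl}|\le1/2$ contribute to the sum at most
$$
2r\kappa(\|P_{XX}\|_F+\|P^\circ\|_F)\le4r\kappa^2\sqrt p.
$$
For each $j$ there are at most $8\kappa^2$ other pairs, since the rows of both matrices have norm at most $\kappa$. By (9), each contributes at most $C(|\Gamma_j|+|\Gamma_l|)$. Their total is at most $C\kappa^2\sqrt{pr\kappa}$. This proves (8).

Mutual information is at most the expected Kullback–Leibler divergence from any reference law. Take as reference the Gaussian noise law centered at the relevant conditional mean of $(T_{i\nu})$. This gives
$$
\mathcal I(G;L^X\mid s)\le\tfrac12n^{0.48}\sum_{i,\nu}E\operatorname{Var}(T_{i\nu}\mid s)\lesssim n^{0.48}.
$$
Since $U$ is independent of $(s,G')$, it also gives
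$$
\mathcal I(U;L^X\mid s)\le\mathcal I(U;L^X\mid s,G')\le\tfrac12n^{0.48}\sum_{i,\nu}E\operatorname{Var}(T_{i\nu}\mid s,G')\lesssim n^{-0.02}.\qquad∎
$$

**Proof of Proposition 2.3** Restrict all matrices to the rows in $X$-groups, and let $\Pi_0$ subtract the mean of each $X$-group. Since $\Pi=\Pi\Pi_0$, it suffices to bound $\Pi_0(\hat G-G)$, which is a function of $(s,G,L^Y)$.

By data processing, $\mathcal I(G;L^Y\mid s)\le\mathcal I(V;L^Y\mid s)\to0$. By Pinsker's inequality we may therefore assume that $G$ is independent of $(s,L^Y)$. Condition on $(s,L^Y)$, on the event that the $X$-groups satisfy the bound of Proposition 2.1. All estimates below are uniform on this event.

Let $t_i$ be $s_i$ divided by the geometric mean of the scales in its group. Then $|\log t_i|\le\delta=9n^{-1/5}$, and $\sum\log t_i=0$ in each group.

*Step 1: one column.* For a standard Gaussian column $z$, now put $x_i=t_iz_i$. Let $e_i(z)$ be the within-group normal score of $x_i$, minus $x_i$. The vector $e(z)$ is an odd function of $z$, so it has mean zero.

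Write $Z\prec Z'$, or $Z=O_\prec(Z')$, if for every $\varepsilon>0$ the probability of $|Z|>n^\varepsilon Z'$ decays faster than every power of $n$. The errors below are bounded by $C(\log n+|x_i|)$, so such bounds may be integrated. Define
$$
\beta(x)=\min\big[1,\{m\Phi(-|x|)\}^{-1/2}\big].
$$
On $|x|\le\log n$ the density of $x_i$ is at most $2\phi(x)$. Hence $E\beta(x_i)^2\lesssim1/m$. Also $\beta\ge m^{-1/2}\ge c\delta^2$.

Fix a group and an independent copy $(x_l')$ of its values. Put
$$
K(x)=\max(1,\#\{l:x_l'<x\}),\qquad \tilde e(x)=\Phi^{-1}\{K(x)/(m+1)\}-x.
$$
We claim that, uniformly for $|x|\le\log n$:

(a) $\tilde e(x)\prec\beta(x)$;

(b) changing $K(x)$ by at most 2 within $\{1,\dots,m\}$ changes $\tilde e(x)$ by $O_\prec\{\beta(x)^2\}$.

Take $x\le0$; for $x>0$ count from the top. Put $u=\Phi(x)$ and fix a small $\varepsilon>0$. If $mu\le n^\varepsilon$, both quantities are $O(\log n)$ while $\beta(x)^2\ge n^{-\varepsilon}$, which suffices as $\varepsilon$ is arbitrary.

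Suppose $mu>n^\varepsilon$. For $|y|\le\delta$, the second derivative of $y\mapsto\Phi(xe^{-y})$ is $O(u\log^4n)$. The linear terms cancel because $\sum\log t_l=0$, so
$$
\sum_l\Phi(x/t_l)=mu\{1+O(\delta^2\log^4n)\}.
$$
Bernstein's inequality now gives $K(x)/(m+1)=u[1+O_\prec\{\beta(x)\}]$. The derivative of $\Phi^{-1}$ is at most $C/u$ on $[u/2,3u/2]$. This proves (a) and (b).

For $i\ne l$ in the group, replace every value other than $x_i,x_l$ by its independent copy. This preserves the joint law of $(x_i,x_l,e_i,e_l)$. The new ranks of $x_i$ and $x_l$ differ from $K(x_i)$ and $K(x_l)$ by at most 2. Thus (a) and (b) give
$$
e_i\prec\beta(x_i),\qquad |Ee_ie_l-E\tilde e(x_i)\tilde e(x_l)|\lesssim m^{-3/2}. \tag{10}
$$
The variables $\beta(x_i)^2$ are independent and bounded by one. Summing over all groups therefore gives
$$
|e|^2\prec n/m\le Cn^{1/4}. \tag{11}
$$

*Step 2: covariance of one column.* Put $\bar e_i=E\{\tilde e(x_i)\mid x'\}$ and $\bar e_0=\int\tilde e\,d\Phi$. For $i\ne l$ we have $E\tilde e(x_i)\tilde e(x_l)=E\bar e_i\bar e_l$. The $\chi^2$ divergence of $\mathcal N(0,t_i^2)$ from $\mathcal N(0,1)$ is $O(\delta^2)$. Cauchy–Schwarz and (a) then give $E(\bar e_i-\bar e_0)^2\lesssim\delta^2/m$.

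Let $\xi$ be a unit vector supported on the group, with $\sum\xi_i=0$. By (10),
$$
E(\xi^\top e)^2\lesssim\frac1m+E\Big\{\sum_i\xi_i(\bar e_i-\bar e_0)\Big\}^2+m\cdot m^{-3/2}\lesssim\delta^2+m^{-1/2}\lesssim n^{-3/8}.
$$
Different groups are independent. Hence $\Sigma=\operatorname{Cov}(\Pi_0e)$ is block diagonal, and $\|\Sigma\|\lesssim n^{-3/8}$.

*Step 3: all columns.* Let $\mathcal E$ have columns $e(G_{\cdot j})$, so that $S=\operatorname{diag}(t)G+\mathcal E$. By (11) and (3),
$$
\|\mathcal E\|_F\lesssim n^{5/8},\qquad |\mathcal Ew|\lesssim n^{1/8}. \tag{12}
$$
Apply (3) also to the matrix-valued function $\Pi_0ee^\top\Pi_0-\Sigma$. This gives
$$
E\|\Pi_0\mathcal E\mathcal E^\top\Pi_0-p\Sigma\|_F^2\le\kappa pE|e|^4\lesssim n^{3/2}.
$$
Consequently
$$
\|\Pi_0\mathcal E\|^2\lesssim n^{5/8}+n^{3/4}\lesssim n^{3/4}. \tag{13}
$$

*Step 4: normalizing the rows.* Normal scores sum to zero in each group, so
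$$
\mathcal E=\Pi_0\mathcal E-(I-\Pi_0)\operatorname{diag}(t)G. \tag{14}
$$
The rows of the last term are Gaussian group means, with largest norm $\lesssim(p/m)^{1/2}$. With (13) this gives $\max_i|\mathcal E_i|\lesssim n^{3/8}$. Gaussian concentration gives $\max_i\big||G_i|-\sqrt p\big|\lesssim1$. Hence $\hat t_i=|S_i|/\sqrt p$ satisfies
$$
\max_i|\hat t_i-t_i|\lesssim n^{-1/8},\qquad \sum_i(\hat t_i-t_i)^2\lesssim1+\|\mathcal E\|_F^2/p\lesssim n^{1/4}. \tag{15}
$$
With $D=\operatorname{diag}(1/\hat t_i)$,
$$
\hat G-G=\operatorname{diag}(t_i/\hat t_i-1)\,G+D\mathcal E.
$$
The first term satisfies all three required bounds. This follows from (15) together with $\|G\|\lesssim n^{1/2}$ and $\max_i|(Gw)_i|\lesssim1$.

The second term satisfies the Frobenius and directional bounds by (12). For its spectral norm, (14) gives
$$
\Pi_0D\mathcal E=\Pi_0D\Pi_0\mathcal E-\Pi_0(D-I)(I-\Pi_0)\operatorname{diag}(t)G.
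$$
Both terms have norm $\lesssim n^{3/8}$, by (13) and $\|D-I\|\lesssim n^{-1/8}$. ∎

The next lemma is the source of the improvement over Weyl's inequality.

**Lemma A.1 (A randomly rotated error)** *Let $\mathbb R^N=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$ be an orthogonal decomposition, with $\dim\mathcal V_0=r$ and $\dim\mathcal V_1,\dim\mathcal V_2\ge c_0n$. Let $J_0$ and $J$ be the orthogonal projections onto $\mathcal V_0$ and $\mathcal V_0\oplus\mathcal V_1$. Let $\hat J$ be any orthogonal projection, and put $\Delta=\hat J-J$. Let $Q$ be symmetric with $\|Q\|^2\le1/\eta\le n$ and $\|Q\|_F^2\le C_0n$. Let $O=I\oplus O_1\oplus O_2$, with $O_1,O_2$ independent Haar orthogonal maps. Then*
$$
\Pr\big(\|QO^\top\Delta OQ\|>1/4\big)\le C\tau,\qquad \tau=\|\Delta\|+\frac{\|\Delta\|_F}{\sqrt{n\eta}}+\frac{\|\Delta J_0\|}{\sqrt\eta},
$$
*where $C$ depends only on $r,c_0,C_0$.*

**Proof** For a $d\times d$ Haar orthogonal matrix $O'$ and fixed matrices $B_1,B_2$,
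$$
E\|B_1O'B_2\|\le Cd^{-1/2}\big(\|B_1\|_F\|B_2\|+\|B_1\|\|B_2\|_F\big). \tag{16}
$$
For a standard Gaussian matrix $Z$ in place of $\sqrt d\,O'$, this is Chevet's inequality [25]. In the polar decomposition $Z=O'(Z^\top Z)^{1/2}$, the conditional mean $E(Z\mid O')$ is $O'$ times a scalar that is at least $c\sqrt d$. Jensen's inequality then gives (16), a comparison that goes back to [19].

Multiplying out shows that $\Delta^2$ commutes with $J$, that $J\Delta J=-J\Delta^2$, and that $(I-J)\Delta(I-J)=(I-J)\Delta^2$. So the block diagonal part of $\Delta$ lies between $-\Delta^2$ and $\Delta^2$. The rest of $\Delta$ is $(I-J)\Delta J$ plus its transpose. Extend $O_1,O_2$ by zero and put $R=\Delta(J_0+O_1)Q$. It follows that
$$
\|QO^\top\Delta OQ\|\le\|\Delta OQ\|^2+2\|QO_2^\top R\|. \tag{17}
$$

Apply (16) to $\Delta O_1Q$ and $\Delta O_2Q$, and use $\|\Delta J_0Q\|\le\eta^{-1/2}\|\Delta J_0\|$. This gives $E\|\Delta OQ\|\le C\tau$ and $E\|R\|\le C\tau$. Moreover, $E\|\Delta O_1Q\|_F^2\le\|\Delta\|_F^2\|Q\|_F^2/\dim\mathcal V_1$, so
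$$
E\|R\|_F\le\sqrt{r/\eta}\,\|\Delta J_0\|+C\|\Delta\|_F.
$$
Since $R$ is independent of $O_2$ and $n\eta\ge1$, a further use of (16) gives
$$
E\|QO_2^\top R\|\le C\{E\|R\|+(n\eta)^{-1/2}E\|R\|_F\}\le C\tau.
$$
Markov's inequality and (17) finish the proof. ∎

**Proof of Theorem 2.1**

*Step 1: an exactly Gaussian sample.* Talagrand's inequality [23] states that any law on a Euclidean space can be coupled to the standard Gaussian law with mean squared distance at most twice its Kullback–Leibler divergence from that law. Apply it to the conditional law of $G'$ given $(s,U,L^X)$. The couplings can be chosen measurably [26, Corollary 5.22].

Using new independent randomness, we obtain a standard Gaussian matrix $\tilde G'$ that is independent of $(s,U,L^X)$ and satisfies
$$
E\|G'-\tilde G'\|_F^2\le2\,\mathcal I(G';L^X\mid s,U)\le2\,\mathcal I(G;L^X\mid s)\lesssim n^{0.48}. \tag{18}
$$
Construct $\tilde H'$ from $(s,V,L^Y,H')$ in the same way. The matrices $U$ and $V$ are left unchanged.

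Given $(s,U,V)$, the triples $(G',L^X,\tilde G')$ and $(H',L^Y,\tilde H')$ are independent. The conditional law of the first depends only on $(s,U)$, and that of the second only on $(s,V)$. Hence $\tilde G'$, $\tilde H'$ and $(s,U,V,L^X,L^Y)$ are mutually independent, and
$$
\mathcal I(U,V;L^X,L^Y\mid s)\le\mathcal I(U;L^X\mid s)+\mathcal I(V;L^Y\mid s)\to0.
$$
So the joint law of $(s,L^X,L^Y)$ and $(U,V,\tilde G',\tilde H')$ is within $o(1)$, in total variation, of the product of their laws.

Let the columns of $\Omega$ be an orthonormal basis of $\mathcal S$, chosen as a function of $(L^X,L^Y)$. Put
$$
A=\Omega^\top(U,\tilde G'),\qquad B=\Omega^\top(V,\tilde H'),\qquad \hat A=\Omega^\top\hat GC_X,\qquad \hat B=\Omega^\top\hat HC_Y.
$$
Use a maximal coupling conditionally on $(s,L^X,L^Y)$. Then $(AC_X^{-1},BC_Y^{-1})$ coincides, with probability tending to one, with an exact $\mathcal N(0,P)$ sample of size $N$. This is the sample in the theorem. It remains to compare $(A,B)$ with $(\hat A,\hat B)$.

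The Gaussian results cited below hold along every deterministic sequence with $N/n\to1$. They therefore hold uniformly over $(1-\epsilon_n)n\le N\le n$ for any $\epsilon_n\to0$, and we may apply them conditionally on $N$.

*Step 2: errors of the projections.* Let $J_A$ be the orthogonal projection onto the column space of $A$, with the same notation for other matrices. Put $\Delta_A=J_{\hat A}-J_A$. Let $A_0,\hat A_0$ be the first $r$ columns of $A,\hat A$. Proposition 2.3 and (18) give
$$
\|\hat A-A\|\lesssim n^{3/8},\qquad\|\hat A-A\|_F\lesssim n^{5/8},\qquad\|\hat A_0-A_0\|\lesssim n^{1/8}.
$$
With probability tending to one, the singular values of $A$, and hence of $\hat A$, lie in $[c\sqrt n,C\sqrt n]$.

Let $A^+$ denote the pseudoinverse. We have $\Delta_A=J_{\hat A}(I-J_A)-(I-J_{\hat A})J_A$ and $(I-J_{\hat A})J_A=(I-J_{\hat A})(A-\hat A)A^+$. The last identity also holds with $A$ and $\hat A$ exchanged. Similarly, $\Delta_AJ_{A_0}=(I-J_{\hat A})(\hat A_0-A_0)A_0^+$. Therefore
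$$
\|\Delta_A\|\lesssim n^{-1/8},\qquad\|\Delta_A\|_F\lesssim n^{1/8},\qquad\|\Delta_AJ_{A_0}\|\lesssim n^{-3/8}. \tag{19}
$$
The same bounds hold for $\Delta_B=J_{\hat B}-J_B$.

*Step 3: spectral weights.* Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M=J_A+J_B$. For $j\le\min(p,q)$, $\mu_j-1$ is the $j$th canonical correlation of $(A,B)$. Put
$$
\eta=n^{-3/4+\varepsilon},\qquad Q=(|M-\mu_kI|+\eta I)^{-1/2},
$$
where the absolute value is taken spectrally. Clearly $\|Q\|^2\le1/\eta$.

Let $M'$ be formed like $M$ after deleting the first $r$ columns of $A$ and of $B$. Then $M-M'$ is positive semi-definite with rank at most $2r$. Hence its eigenvalues $\mu_j'$ satisfy $\mu_k\ge\mu_k'$ and $\mu_j\le\mu'_{j-2r}$.

The matrix $M'$ comes from two independent Gaussian matrices. For these, the rigidity theorem [27, Theorem 2.5] states that the $j$th squared canonical correlation is within $O_\prec(j^{-1/3}n^{-2/3})$ of a deterministic location, uniformly for $j\le\min(p,q)/3$. The first location is the upper edge of the limiting spectrum. For $j>1$, the distance of the $j$th location from that edge is of exact order $(j/n)^{2/3}$.

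Using monotonicity for larger $j$, we conclude that with probability tending to one,
$$
\mu_k-\mu_j\ge c(j/n)^{2/3}\qquad\text{for all }n^{0.1}\le j\le N.
$$
On this event,
$$
\|Q\|_F^2\le n^{0.1}/\eta+C\sum_{j\le N}(j/n)^{-2/3}\le C_0n. \tag{20}
$$

*Step 4: invariance.* Let $\mathcal F$ be generated by $(s,G,\tilde G',L^X,L^Y)$. The matrices $U,\Omega,A,\hat A$ are $\mathcal F$-measurable, and $\tilde H'$ is independent of $(\mathcal F,V)$.

Define a modified law by keeping the law of $(\mathcal F,\tilde H')$ and drawing $V$ from (1) with a new independent $\Xi$. By the conditional independence in Step 1, the divergence of the true law of $(\mathcal F,V,\tilde H')$ from the modified law is
$$
\mathcal I(V;\mathcal F\mid U)=\mathcal I(V;L^Y\mid s,U)\le\mathcal I(V;L^Y\mid s)\to0.
$$
So an event determined by $(A,\hat A,B)$ has probability tending to one under one law exactly when it does under the other.

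Work under the modified law. Given $\mathcal F$, the law of $B$ is invariant under every orthogonal map that fixes the columns of $A_0$. Let $\mathcal V_0$ be the column space of $A_0$. Let $\mathcal V_1$ be its orthogonal complement in the column space of $A$, and let $\mathcal V_2$ be the orthogonal complement of the latter.

For $O$ as in Lemma A.1, drawn independently given $\mathcal F$, we may replace $B$ by $OB$ without changing the law. This replaces $M$ by $OMO^\top$ and $Q$ by $OQO^\top$. Thus $\|Q\Delta_AQ\|$ has the same law as $\|QO^\top\Delta_AOQ\|$.

Apply Lemma A.1 conditionally on $(\mathcal F,B)$, on the event (20). By (19), $\tau\lesssim n^{-1/8}+n^{-\varepsilon/2}$. Hence $\Pr(\|Q\Delta_AQ\|\le1/4)\to1$ under the modified law, and therefore under the true law. Exchanging the two blocks gives the same conclusion for $\Delta_B$.

*Step 5: comparison.* With probability tending to one, $\|Q(\Delta_A+\Delta_B)Q\|\le1/2$. That is,
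$$
M-\tfrac12(|M-\mu_kI|+\eta I)\ \le\ J_{\hat A}+J_{\hat B}\ \le\ M+\tfrac12(|M-\mu_kI|+\eta I).
$$
Both functions $\mu\mapsto\mu\pm(|\mu-\mu_k|+\eta)/2$ are increasing. So the $k$th eigenvalues of the outer matrices are $\mu_k\mp\eta/2$. By the min-max principle, the $k$th canonical correlations of $(A,B)$ and $(\hat A,\hat B)$ differ by at most $\eta/2$. Squaring gives (2).

For the directions, let $\xi$ be the $k$th unit eigenvector of $M$. In the coordinates (1), the $k$th direction is proportional to $A^+\xi$. Since $|J_A\xi|\ge2^{-1/2}$, we have $\sqrt n|A^+\xi|\ge c$. Under the separation condition, (19) and the Davis–Kahan theorem show that the $k$th eigenvector of $J_{\hat A}+J_{\hat B}$ is $\xi+o_p(1)$, up to sign. Also $\sqrt n\|\hat A^+-A^+\|\to_p0$. So the difference of the normalized directions tends to zero in probability. Since $C_X^\top P_{XX}C_X=I$, this is the stated claim. The argument for $Y$ is the same. ∎

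**Proof of Corollaries 3.1 and 3.2** For a Gaussian sample, the statements of Corollary 3.1 with $\lambda_k^*$ in place of $\hat\lambda_k$ are Theorems 1.8, 1.10 and 1.12 of [3]; see also [28]. Apply them conditionally on $N$, and use (2) with $\varepsilon<1/12$. This proves Corollary 3.1. It also proves the last sentence of Corollary 3.2, because $\gamma(\theta)-d_+$ has a positive limit when $\theta>\theta_c$.

For the level bound we use interlacing, as in [13]. Suppose $\operatorname{rank}(P_{XY})\le k$, and delete the first $k$ canonical coordinates of the Gaussian $X$-sample. The remaining $p-k$ columns are independent of the $Y$-sample. By Cauchy interlacing, their largest squared canonical correlation with it is at least $\lambda_{k+1}^*$. This largest correlation has the $\mathrm{TW}_1$ limit, with $p-k$ in place of $p$ in $d_+$ and $\sigma$ [12, 27]. That replacement changes $d_+$ and $\sigma$ by $O(1/n)$. The level bound now follows from (2). ∎
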